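\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{{\bf R}}
\newcommand{\HH}{{\cal H}}
\newcommand{\TT}{{\cal T}}
\newcommand{\II}{{\cal I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bo}{B^{\circ}_{\lambda}}

\title{An Isoperimetric Inequality for the Generalization Error\\
in Singular Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a singular statistical model, the Bayes generalization error
multiplied by the sample size converges in law, and the mean of the
limit is the learning coefficient $\lambda$. The limit law itself
depends on the singularities. In this paper, we ask how strongly
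$\lambda$ restricts that law. We prove that, among all learning
machines with the same $\lambda$, one explicit law is the smallest in
the convex order, and that it occurs exactly when the machine
approaches the true distribution from a single direction. This leads
to the exact range of the variance and of every strictly convex
moment. For asymptotically unbiased machines, we show that the variance
is at least $\lambda$, with equality only if the limit {\it a
posteriori} distribution is normal. If $2\lambda$ has distance
$\varepsilon>0$ from the integers, then the least possible excess over
$\lambda$ is positive, and it is asymptotic to
$\varepsilon^{2}/(64\lambda^{2})$ for large $\lambda$. We also obtain
an equation of states for the covariance of the Bayes and Gibbs
generalization errors.
\end{abstract}

\section{Introduction}

Neural networks, mixtures, and matrix factorizations are singular
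statistical models. Many parameters represent the same distribution,
and the Fisher information matrix degenerates. For such models,
Watanabe \cite{W01,W09,W10a} proved that the Bayes generalization error
$B_{g}$ from $n$ samples has mean $\lambda/n+o(1/n)$, where $\lambda$ is
a rational number obtained by resolution of singularities. His equations
of states relate this mean to the means of the training errors, and they
are the basis of the widely applicable information criterion (WAIC).

A learning machine is, however, trained on a single set of samples, and
$nB_{g}$ does not concentrate at $\lambda$. It converges in law to a
random variable $B_{g}^{*}$. In a regular model of dimension $d$,
$2B_{g}^{*}$ has the law $\chi^{2}_{d}$, so that the mean and the
variance of $B_{g}^{*}$ are both equal to $\lambda=d/2$. In a singular
model, $B_{g}^{*}$ is a nonlinear functional of a gaussian process,
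which may have infinitely many degrees of freedom. The experiment in
\cite{W10a} found considerable standard deviations for both $B_{g}$ and
WAIC. It was later shown that WAIC and cross validation have the same
asymptotic variance as $B_{g}$, and it was pointed out that the limit
law is not $\chi^{2}$ in general \cite{W10b}. Yamada and Watanabe
\cite{YW} found singular cases which behave like regular ones. Recent
studies analyze variances, covariances, and higher cumulants of losses
within the {\it a posteriori} distribution \cite{Kariya,NM,Plummer}. To
our knowledge, the literature contains no comparison theorem for the
laws of $B_{g}^{*}$ in different singular machines.

In this paper, we study the following question. {\it Among all learning
machines with the same average generalization error, which one depends
least on the draw of the training samples?} One might expect the answer
to be a regular model, or to vary with the measure of dispersion.
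Neither is the case. Let $g$ be a standard normal variable, and put
\begin{equation}\label{eq:Y}
Y(x)=\int_{0}^{\infty}r^{2\lambda-1}e^{xr-r^{2}/2}\,dr,\qquad
\rho(x)=\frac{Y'(x)}{Y(x)},\qquad \Bo=\frac{\rho(g)^{2}}{2}.
\end{equation}
We prove that
\[
E[\Psi(B_{g}^{*})]\geq E[\Psi(\Bo)]
\]
for every continuous convex function $\Psi$, whatever the dimension, the
singularities, and the {\it a priori} distribution may be. We identify
the machines which attain the bound. The inequality comes from the
gaussian isoperimetric theorem.

Regular behavior turns out to be extremal in a smaller class. If Bayes
estimation is asymptotically unbiased, then $\Var[B_{g}^{*}]\geq\lambda$,
and equality forces the limit {\it a posteriori} distribution to be
normal. Hence a fractional value of $2\lambda$ must increase the
variance, and we determine the least possible increase asymptotically.

The paper is arranged as follows. Section 2 states the results.
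Section 3 gives an application to WAIC and constructs the extremal
machines. Section 4 contains the proofs of the theorems, and Sections 5
and 6 contain the discussion and the conclusion. The lemmas are proved
in the Appendix.

\section{Main Results}

Let $X,X_{1},\ldots,X_{n}$ be independent random variables with density
$q(x)$. Let $p(x|w)$, $w\in W\subset\R^{d}$, be a statistical model with
an {\it a priori} density $\varphi(w)$. We write $E_{w}[\cdot]$ for the
average under the density proportional to
$\varphi(w)\prod_{i}p(X_{i}|w)$. Thus the inverse temperature is
$\beta=1$ throughout. Put $f(x,w)=\log(q(x)/p(x|w))$ and
$K(w)=E_{X}[f(X,w)]$. The Bayes and Gibbs errors for generalization and
training are
\begin{align*}
B_{g}&=-E_{X}\bigl[\log E_{w}[e^{-f(X,w)}]\bigr],&
B_{t}&=-\frac1n\sum_{i=1}^{n}\log E_{w}[e^{-f(X_{i},w)}],\\
G_{g}&=E_{w}[K(w)],&
G_{t}&=\frac1n\sum_{i=1}^{n}E_{w}[f(X_{i},w)].
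\end{align*}
We work under the conditions of \cite{W10a}.

\medskip\noindent
{\bf (A.1)} The set $W$ is compact, is the closure of its interior, and
is given by finitely many analytic inequalities. The density $\varphi$
is the product of a positive $C^{\infty}$ function and a nonnegative
analytic function.

\noindent
{\bf (A.2)} For some $s\geq6$, the map $w\mapsto f(\cdot,w)$ extends to
an $L^{s}(q)$-valued holomorphic function on a complex neighborhood
$W^{*}$ of $W$.

\noindent
{\bf (A.3)} The set $W_{0}=\{w\in W;K(w)=0\}$ is nonempty. The envelope
$M(x)=\sup_{W^{*}}|f(x,w)|$ belongs to $L^{s}(q)$, and
$\int M(x)^{2}\sup_{K(w)\leq t}p(x|w)\,dx<\infty$ for some $t>0$.

\medskip
To exclude trivial cases, we also require that $W_{0}$ has {\it a
priori} probability zero and that its neighborhoods have positive
probability. A triple $(q,p,\varphi)$ with these properties is called a
{\it learning machine}. Its {\it learning coefficient} is the positive
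rational number $\lambda$ such that $-\lambda$ is the largest pole of
$\int K(w)^{z}\varphi(w)dw$.

Let $\HH$ be the real Hilbert space $L^{2}(q)$, with inner product
$e\cdot e'$ and norm $|e|$. Let $\xi$ be the centered gaussian process
on $\HH$ with $E[\xi(e)\xi(e')]=e\cdot e'$. The following proposition
collects what we use from singular learning theory. Section
\ref{sec:dictionary} translates it into the notation of \cite{W10a}.

\begin{Proposition}[Watanabe \cite{W09,W10a}]\label{prop:W}
Every learning machine has the following properties.\\
(1) If $w$ has density proportional to $e^{-nK(w)}\varphi(w)$, then the
law of $-f(\cdot,w)/\sqrt{2K(w)}$ converges weakly to a probability
measure $\sigma$. Its support $\TT$ is a compact subset of the unit
sphere of $\HH$, and $\xi$ has a continuous version on $\TT$.\\
(2) Write $\theta=re$ with $r>0$ and $e\in\TT$, and define
\[
\langle\psi(\theta)\rangle=\frac1Z\int\sigma(de)\int_{0}^{\infty}
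\psi(re)\,r^{2\lambda-1}\exp\Bigl(r\xi(e)-\frac{r^{2}}{2}\Bigr)dr,
\]
where $Z=\int Y(\xi(e))\sigma(de)$. Put $m=\langle\theta\rangle$. Then
$(nB_{g},nG_{g})$ converges in law to
\[
(B_{g}^{*},G_{g}^{*})=\Bigl(\frac12|m|^{2},\
\frac12\langle|\theta|^{2}\rangle\Bigr).
\]
(3) The four errors multiplied by $n$ are asymptotically uniformly
integrable, and $n(B_{g}-B_{t}+2G_{t})\to2\lambda$ in probability.
Moreover, $E[B_{g}^{*}]=\lambda$ and $E[G_{g}^{*}]=\lambda+\nu$, where
$\nu$ is called the singular fluctuation.
\end{Proposition}

The measure $\sigma$ records the directions from which the machine
approaches the true distribution. We call the machine {\it one-sided}
if $\sigma$ is a point mass. In that case $B_{g}^{*}$ has the law of
$\Bo$ in eq.\eqref{eq:Y}. Our main result is the following.

\begin{Theorem}[Isoperimetric inequality for the generalization error]
\label{thm:iso}
For every learning machine with learning coefficient $\lambda$ and every
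continuous convex function $\Psi$ on $[0,\infty)$,
\begin{equation}\label{eq:main}
E[\Psi(B_{g}^{*})]\geq E[\Psi(\Bo)].
\end{equation}
If $\Psi$ is strictly convex and the right hand side is finite, then
equality holds if and only if the machine is one-sided.
\end{Theorem}

\begin{Corollary}\label{cor:finite}
For every continuous convex $\Psi$, we have
$\liminf_{n}E[\Psi(nB_{g})]\geq E[\Psi(\Bo)]$. In particular,
\[
\liminf_{n\to\infty}n^{2}\Var[B_{g}]\geq\Var[\Bo]
=\frac{\lambda}{2}+\frac14E[\rho'(g)^{2}].
\]
If $\lambda\geq1/2$, then $\lambda/2<\Var[\Bo]\leq\lambda/2+1/4$.
\end{Corollary}

\noindent{\bf Remark.} For large $\lambda$, a one-sided machine has
about half the variance of a regular model with the same average error.
No singularity gives a greater reduction.

\medskip
In the opposite direction, only the bound implied by $B_{g}^{*}\geq0$
holds.

\begin{Theorem}\label{thm:range}
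Fix a rational number $\lambda>0$. Let $\Psi$ be continuous and strictly
convex on $[0,\infty)$, with at most polynomial growth, and put
$\Psi'(\infty)=\lim_{b\to\infty}\Psi(b)/b\leq\infty$. The values of
$E[\Psi(B_{g}^{*})]$ over all learning machines with learning
coefficient $\lambda$ form exactly the interval
\[
\bigl[\,E[\Psi(\Bo)],\ \Psi(0)+\lambda\Psi'(\infty)\,\bigr).
\]
In particular, the range of the variance is $[\Var[\Bo],\infty)$.
Moreover, for each $c>0$, one of these machines satisfies
$\Pr(B_{g}^{*}>c)<c$.
\end{Theorem}

The vector $\theta$ is the limit form of
$\sqrt n\,(\log p(\cdot|w)-\log q)$, so that $m$ is the scaled error of
the estimated log density. We call a machine {\it asymptotically
unbiased} if $E[m]=0$. This holds whenever $\sigma$ is invariant under
$e\mapsto-e$, because $m$ is then an odd function of $\xi$.

\begin{Theorem}\label{thm:unbiased}
Every asymptotically unbiased machine satisfies
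$\Var[B_{g}^{*}]\geq\lambda$. For such a machine, the following
conditions are equivalent.\\
(a) $\Var[B_{g}^{*}]=\lambda$.\\
(b) $2B_{g}^{*}$ has the $\chi^{2}$ law with $2\lambda$ degrees of
freedom, where fractional degrees are allowed.\\
(c) $2\lambda$ is an integer, and $\sigma$ is uniform on the unit sphere
of a subspace of dimension $2\lambda$.
\end{Theorem}

\noindent{\bf Remark.} Under condition (c), the distribution
$\langle\cdot\rangle$ is normal with unit covariance on that subspace.
In \cite{YW}, such behavior was derived from a condition on $K(w)$.
Theorem \ref{thm:unbiased} shows that, for unbiased machines, it can be
recognized from the first two moments of the generalization error.

\begin{Theorem}\label{thm:gap}
For a rational number $\lambda>0$, let $\delta(\lambda)$ be the infimum
of $\Var[B_{g}^{*}]-\lambda$ over all asymptotically unbiased machines
with learning coefficient $\lambda$. Let $\varepsilon$ be the distance
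from $2\lambda$ to the nearest integer. Then $\delta(\lambda)>0$ if and
only if $\varepsilon>0$. As $\lambda\to\infty$,
\[
\delta(\lambda)=\frac{\varepsilon^{2}}{64\lambda^{2}}
\Bigl(1+O\Bigl(\frac1\lambda\Bigr)\Bigr),
\]
where the implied constant is absolute.
\end{Theorem}

By Theorem \ref{thm:range}, $\lambda$ gives no upper bound for the
variance. The pair $(\lambda,\nu)$ does give one, because of an equation
of states of second order.

\begin{Theorem}\label{thm:cov}
Every learning machine satisfies
\[
\Cov[B_{g}^{*},G_{g}^{*}]=\frac12E[G_{g}^{*}]=\frac{\lambda+\nu}{2}.
\]
Consequently, $\Var[B_{g}^{*}]\leq\lambda\nu+(\lambda+\nu)/2$.
\end{Theorem}

\section{Applications}

\subsection{Accuracy of WAIC}

Let $\gamma$ and $\Phi$ be the standard normal density and distribution
function. The criterion $\mbox{WAIC}_{1}$ of \cite{W10a} equals
$2G_{t}-B_{t}$ plus the empirical entropy, which is common to all
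models. Its error in model comparison is therefore
$2G_{t}-B_{t}-B_{g}$. The equations of states say that this error has
mean $o(1/n)$. Theorem \ref{thm:iso} gives the sharp lower bound for its
size.

\begin{Corollary}\label{cor:waic}
Let $x_{\lambda}$ be the solution of $\rho(x_{\lambda})^{2}=2\lambda$.
Then
\[
\lim_{n\to\infty}nE\bigl[\,|2G_{t}-B_{t}-B_{g}|\,\bigr]
\geq2\sqrt{2\lambda}\;\gamma(x_{\lambda}),
\]
with equality for one-sided machines.
\end{Corollary}

\subsection{Examples}\label{sec:examples}

In Examples 1--3, $q$ is a standard normal density and $p(\cdot|w)$ is
its translate by a vector $\mu(w)$, which is a polynomial on each
component of $W$. Then $f=-x\cdot\mu+|\mu|^{2}/2$ and $K=|\mu|^{2}/2$.
The envelope $M(x)$ grows linearly, so the analyticity and integrability
conditions hold. We identify a vector $v$ with the function
$x\mapsto x\cdot v$ in $\HH$. By Proposition \ref{prop:W} (1), $\sigma$
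is the limit law of $\mu/|\mu|$. Given a rational $\lambda>0$, we choose
integers $h\geq0$ and $\kappa\geq1$ with $2\lambda=(h+1)/\kappa$.

\medskip\noindent
{\bf Example 1 (one ray).} Let $\varphi$ be uniform on the unit ball of
$\R^{d}$, and let $\mu(w)=|w|^{2j}\in\R$. This machine is one-sided, and
its learning coefficient is $d/(4j)$. Thus the bound of Theorem
\ref{thm:iso} is attained for every rational $\lambda$, even with a
positive {\it a priori} density and an interior true parameter.

\medskip\noindent
{\bf Example 2 (many rays).} Let $v_{0},\ldots,v_{l}$ be orthonormal,
let $0\leq\tau\leq1$, and put
$e_{j}=\sqrt{1-\tau}\,v_{0}+\sqrt{\tau}\,v_{j}$. Let $W$ be the union of
the intervals $[2j,2j+1]$, $j=1,\ldots,l$. On the $j$th interval, set
\[
\mu(w)=(w-2j)^{\kappa}e_{j},\qquad \varphi(w)=\frac{h+1}{l}(w-2j)^{h}.
\]
The learning coefficient is $\lambda$, and $\sigma$ gives mass $1/l$ to
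each $e_{j}$.

\medskip\noindent
{\bf Example 3 (rotation invariant machines).} Let
$W=\{w\in\R^{k};1\leq|w|^{2}\leq2\}$, and set
\[
\mu(w)=(|w|^{2}-1)^{\kappa}w,\qquad\varphi(w)\propto(|w|^{2}-1)^{h}.
\]
The learning coefficient is $\lambda$, and $\sigma$ is uniform on the
unit sphere of $\R^{k}$. This machine is asymptotically unbiased, and
$k\geq1$ can be chosen independently of $\lambda$.

\medskip\noindent
{\bf Example 4 (neural networks).} Consider a regression
$y=R(x,w)+\mbox{noise}$ with standard normal noise and true function
zero. Suppose that a change of sign of the output weights replaces $R$
by $-R$ and preserves $\varphi$. We have
\[
-\frac{f}{\sqrt{2K}}=\frac{yR}{|R|}-\frac{R^{2}}{2|R|},
\]
where $|R|$ is the norm in $\HH$. The two terms are orthogonal, and the
first has norm one. Since $\sigma$ lies on the unit sphere, the second
term vanishes in the limit. Hence $\sigma$ is symmetric, and Theorem
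\ref{thm:unbiased} applies. For instance, the network
$a\tanh(bx)+c\tanh(dx)$ with bounded inputs has $\lambda=2/3$ when
$\varphi>0$ \cite{W09}. For a symmetric $\varphi$, its limit variance is
therefore strictly greater than $2/3$.

\section{Singular Learning Theory and Gaussian Analysis}

\subsection{Outline of the Proof}

The argument has four steps.\\
(1) The random variable $U=\log Z$ satisfies a differential equation in
gaussian space, in which the machine appears only through $\lambda$. The
generalization error is half the squared gradient of $U$.\\
(2) Gaussian isoperimetry, applied to the level sets of $U$, turns this
equation into an ordinary differential inequality. One-sided machines
satisfy it with equality, and a comparison gives Theorem
\ref{thm:iso}.\\
(3) Examples with many rays give Theorem \ref{thm:range}.\\
(4) The Hermite expansion of the same equation shows that, if an
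unbiased machine has variance close to $\lambda$, then its average {\it
a posteriori} covariance is close to a projection. The rank of that
projection is an integer close to $2\lambda$.

\subsection{Basic Properties}

\begin{Lemma}\label{lem:Y}
(1) $Y''=xY'+2\lambda Y$. The maps $\log Y:\R\to\R$ and
$\rho:\R\to(0,\infty)$ are increasing bijections.\\
(2) There are constants $c_{j}$, depending on $\lambda$, such that
$Y^{(j)}(x)/Y(x)\leq c_{j}(1+|x|)^{j}$ for $j\geq1$, and
$|\log Y(x)|\leq c_{0}(1+x^{2})$.\\
(3) For every $x$,
\[
\int_{-\infty}^{x}(2\lambda-\rho(y)^{2})\gamma(y)\,dy=\rho(x)\gamma(x).
\]
\end{Lemma}

We use the following standard facts from \cite[Chapter 1]{Nualart}. Let
$D$ be the gradient with respect to $\xi$, and let $L$ be the
Ornstein--Uhlenbeck operator. On smooth functions of a standard normal
vector $x$, they are $\nabla$ and $\Delta-x\cdot\nabla$. Both operators
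are closed, $D$ obeys the chain rule, and
\begin{equation}\label{eq:ibp}
E[DV\cdot DV']=-E[V'\,LV].
\end{equation}
A square integrable $V$ has an orthogonal Hermite expansion
$V=\sum_{j\geq0}V_{j}$. Here $V_{j}=I_{j}(T_{j})$ is the multiple Wiener
integral of a symmetric tensor $T_{j}$, and
\[
E[I_{j}(T)I_{j}(T')]=j!\;T\cdot T',\qquad
DI_{j}(T)=jI_{j-1}(T),\qquad LV_{j}=-jV_{j}.
\]
Let $\|\cdot\|$ denote the Hilbert--Schmidt norm. For $V$ in the domain
of $L$,
\begin{equation}\label{eq:chaos}
\begin{gathered}
E[|DV|^{2}]=\sum_{j}jE[V_{j}^{2}],\qquad
E[(LV)^{2}]=\sum_{j}j^{2}E[V_{j}^{2}],\\
E[\|D^{2}V\|^{2}]=\sum_{j}j(j-1)E[V_{j}^{2}].
\end{gathered}
\end{equation}

Define
\[
U=\log Z,\qquad A=\langle\theta\otimes\theta\rangle-m\otimes m.
\]
Thus $A$ is the covariance operator of the limit {\it a posteriori}
distribution.

\begin{Lemma}\label{lem:calculus}
The variables $U$, $|m|$, $\|A\|$, and $G_{g}^{*}$ have moments of all
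orders. The variable $U$ belongs to the domain of $L$, and
\begin{equation}\label{eq:pde}
DU=m,\qquad D^{2}U=A,\qquad LU=2\lambda-|m|^{2}.
\end{equation}
Furthermore,
\begin{align}
E[A]&=E[A^{2}]+E[(|m|^{2}-2\lambda)A],\label{eq:A}\\
E[G_{g}^{*}]&=E[(|m|^{2}-2\lambda)G_{g}^{*}].\label{eq:G}
\end{align}
\end{Lemma}

Put $\II(p)=\gamma(\Phi^{-1}(p))$, with $\II(0)=\II(1)=0$. The gaussian
isoperimetric theorem \cite{Borell,ST} states that a Borel subset of
$\R^{k}$ of standard gaussian measure $p$ has gaussian perimeter at
least $\II(p)$. We need it in the following form.

\begin{Lemma}\label{lem:iso}
The function $P(t)=\Pr(U\leq t)$ is continuous. For $t_{0}<t_{1}$,
\[
E[\,|m|\,;\,t_{0}<U\leq t_{1}]\geq\int_{t_{0}}^{t_{1}}\II(P(t))\,dt.
\]
\end{Lemma}

The next lemma is used in the cases of equality.

\begin{Lemma}\label{lem:unique}
Let $\sigma'$ be a probability measure on the unit sphere of a finite
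dimensional subspace of $\HH$. If $U-\log\int Y(\xi(e))\sigma'(de)$ is
almost surely constant, then $\sigma=\sigma'$.
\end{Lemma}

The last two lemmas concern the machines of Section \ref{sec:examples}.

\begin{Lemma}\label{lem:rays}
In Example 2 with $\tau=1$, $B_{g}^{*}\to0$ in probability as
$l\to\infty$.
\end{Lemma}

\begin{Lemma}\label{lem:radial}
In Example 3, let $\lambda\geq1$ and let $k$ be an integer nearest to
$2\lambda$. Then, for an absolute constant $c$,
\[
\Var[B_{g}^{*}]-\lambda\leq\frac{(2\lambda-k)^{2}}{64\lambda^{2}}
\Bigl(1+\frac{c}{\lambda}\Bigr).
\]
\end{Lemma}

\subsection{Proof of Theorem \ref{thm:iso}}

Define the continuous functions
\[
J(t)=E[\,|m|^{2};U\leq t],\qquad F(t)=2\lambda P(t)-J(t)=E[LU;U\leq t].
\]
Their counterparts for a one-sided machine, written as functions of
$p\in[0,1]$, are
\[
J_{0}(p)=\int_{-\infty}^{\Phi^{-1}(p)}\rho(y)^{2}\gamma(y)\,dy,\qquad
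F_{0}(p)=2\lambda p-J_{0}(p).
\]
By Lemma \ref{lem:Y}, $F_{0}(0)=F_{0}(1)=0$, and for $p=\Phi(x)$,
\begin{equation}\label{eq:model}
F_{0}(p)=\rho(x)\gamma(x),\qquad
J_{0}'(p)=\rho(x)^{2}=\frac{F_{0}(p)^{2}}{\II(p)^{2}}.
\end{equation}

Firstly, we show that
\begin{equation}\label{eq:JF}
J'(t)=F(t)\geq0.
\end{equation}
Let $\chi$ be smooth with compact support, and put
$\psi(u)=\int_{u}^{\infty}\chi(t)dt$. Applying eq.\eqref{eq:ibp} to $U$
and $\psi(U)$, and then Fubini's theorem, we get
\[
E[\chi(U)|m|^{2}]=E[\psi(U)\,LU]=\int\chi(t)F(t)\,dt.
\]
Hence the positive measure $dJ$ has the continuous density $F$, which is
eq.\eqref{eq:JF}.

Secondly, we prove the comparison
\begin{equation}\label{eq:compare}
J(t)\leq J_{0}(P(t))\qquad(t\in\R).
\end{equation}
The difference
\[
\eta(t)=J(t)-J_{0}(P(t))=F_{0}(P(t))-F(t)
\]
is continuous and tends to zero as $t\to-\infty$. Consider a point $t$
with $\eta(t)>0$, and put $p=P(t)$. Then $0\leq F(t)<F_{0}(p)$, so that
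$0<p<1$. For all small $h>0$, Lemma \ref{lem:iso}, the Cauchy--Schwarz
inequality, and eq.\eqref{eq:JF} give
\begin{align*}
\Bigl(\int_{t}^{t+h}\II(P(t'))\,dt'\Bigr)^{2}
&\leq\bigl(J(t+h)-J(t)\bigr)\bigl(P(t+h)-P(t)\bigr)\\
&\leq hF_{0}(p)\bigl(P(t+h)-P(t)\bigr).
\end{align*}
By eq.\eqref{eq:model}, it follows that
\[
\liminf_{h\downarrow0}\frac{J_{0}(P(t+h))-J_{0}(P(t))}{h}
\geq J_{0}'(p)\,\frac{\II(p)^{2}}{F_{0}(p)}=F_{0}(p)>J'(t).
\]
Thus $\eta(t+h)<\eta(t)$ for all small $h>0$ whenever $\eta(t)>0$. Now
suppose that $\eta(t_{1})>0$, and let $t_{0}$ be the last point before
$t_{1}$ at which $\eta=\eta(t_{1})/2$. Then $\eta>\eta(t_{0})>0$ on
$(t_{0},t_{1}]$, which is a contradiction. This proves
eq.\eqref{eq:compare}.

Thirdly, we derive the convex order. Given $c>0$, choose $x$ with
$\rho(x)^{2}=2c$, and choose any $t$ with $P(t)=\Phi(x)$. Then
\begin{equation}\label{eq:put}
E[(c-B_{g}^{*})_{+}]\geq E[c-B_{g}^{*};U\leq t]
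\geq c\,\Phi(x)-\frac12J_{0}(\Phi(x))=E[(c-\Bo)_{+}].
\end{equation}
The second inequality is eq.\eqref{eq:compare}, and the last equality
holds because $\rho$ is increasing. Since $B_{g}^{*}$ and $\Bo$ both
have mean $\lambda$, the same comparison holds for the function
$b\mapsto(b-c)_{+}$, with the same difference between the two sides.
Every continuous convex $\Psi$ can be written as
\begin{align*}
\Psi(b)={}&\Psi(\lambda)+\Psi'_{+}(\lambda)(b-\lambda)\\
&+\int_{(0,\lambda]}(c-b)_{+}\Psi''(dc)
+\int_{(\lambda,\infty)}(b-c)_{+}\Psi''(dc),
\end{align*}
where $\Psi'_{+}$ is the right derivative. Integration over $c$ yields
eq.\eqref{eq:main}.

Lastly, suppose that both sides of eq.\eqref{eq:main} are finite and
equal for a strictly convex $\Psi$. The measure $\Psi''$ has full
support, and both ends of eq.\eqref{eq:put} are continuous in $c$. Hence
equality holds throughout eq.\eqref{eq:put} for every $c$ and every
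admissible $t$. In particular, $B_{g}^{*}$ has the law of $\Bo$, which
has no atoms. On the open interval where $0<P(t)<1$, put
$x(t)=\Phi^{-1}(P(t))$. The two equalities in eq.\eqref{eq:put} say that
\begin{equation}\label{eq:equal}
\{U\leq t\}=\{|m|\leq\rho(x(t))\}\ \mbox{ almost surely},\qquad
J(t)=J_{0}(P(t)).
\end{equation}
By the second relation, $P=J_{0}^{-1}\circ J$ is of class $C^{1}$, and
$J_{0}'(P)P'=F=F_{0}(P)$. In view of eq.\eqref{eq:model}, this means
$\rho(x(t))x'(t)=1$, that is,
\begin{equation}\label{eq:tx}
t=\log Y(x(t))+\mbox{const}.
\end{equation}
As $x(t)$ takes all real values, the interval is the whole line by Lemma
\ref{lem:Y}. The variable $V=x(U)$ is standard normal. The first relation
in eq.\eqref{eq:equal}, used for rational $t$, shows that $|m|=\rho(V)$
almost surely. We apply the chain rule to smooth truncations of $V$ and
use the closedness of $D$. This gives $DV=m/\rho(V)$, so that
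$E[|DV|^{2}]=1=\Var[V]$. By eq.\eqref{eq:chaos}, $V$ has only a first
Hermite component, and so $V=\xi(e_{0})$ for a unit vector $e_{0}$. By
eq.\eqref{eq:tx} and Lemma \ref{lem:unique}, $\sigma$ is the point mass
at $e_{0}$. The converse is immediate. (Q.E.D.)

\subsection{Proof of the Corollaries}

Subtracting from $\Psi$ a tangent line at $\lambda$ leaves a nonnegative
continuous function. The first claim of Corollary \ref{cor:finite} thus
follows from Fatou's lemma, $E[nB_{g}]\to\lambda$, and Theorem
\ref{thm:iso}. By eqs.\eqref{eq:chaos} and \eqref{eq:pde},
\begin{equation}\label{eq:var}
4\Var[B_{g}^{*}]=E[(LU)^{2}]=2\lambda+E[\|A\|^{2}].
\end{equation}
For a one-sided machine, $\|A\|=\rho'(g)$. The number $\rho'(x)$ is the
variance of the density proportional to $r^{2\lambda-1}e^{xr-r^{2}/2}$ on
$(0,\infty)$. If $\lambda\geq1/2$, the logarithm of this density has
second derivative at most $-1$, so that $0<\rho'\leq1$ by the
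Brascamp--Lieb inequality \cite{BL}. This proves Corollary
\ref{cor:finite}.

By Proposition \ref{prop:W} (3), the limit in Corollary \ref{cor:waic}
equals $2E[|B_{g}^{*}-\lambda|]$. By Theorem \ref{thm:iso} and Lemma
\ref{lem:Y} (3), it is at least
\[
4E[(\lambda-\Bo)_{+}]=2\int_{-\infty}^{x_{\lambda}}
(2\lambda-\rho(y)^{2})\gamma(y)\,dy=2\sqrt{2\lambda}\;\gamma(x_{\lambda}).
\]
(Q.E.D.)

\subsection{Proof of Theorem \ref{thm:range}}

The expectation $E[\Psi(B_{g}^{*})]$ is finite by Lemma
\ref{lem:calculus}. Strict convexity gives
$\Psi(b)<\Psi(0)+b\Psi'(\infty)$ for $b>0$. Together with Theorem
\ref{thm:iso}, this shows that all values lie in the stated interval.

Consider Example 2 with $\tau=1$, and let $l\to\infty$. The last
assertion of the theorem is Lemma \ref{lem:rays}. For fixed $c>0$,
\[
\Psi(B_{g}^{*})\geq\Psi(\min\{B_{g}^{*},c\})
+\Psi'_{+}(c)\bigl(B_{g}^{*}-\min\{B_{g}^{*},c\}\bigr).
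\]
By Lemma \ref{lem:rays} and $E[B_{g}^{*}]=\lambda$, the expectation of
the right hand side tends to $\Psi(0)+\lambda\Psi'_{+}(c)$. Letting
$c\to\infty$, we see that the upper endpoint is approached.

Now fix $l$ and vary $\tau$. The variable $B_{g}^{*}$ is continuous in
$\tau$, and by Lemma \ref{lem:Y} (2) it is bounded by a polynomial in
$\max_{j}|\xi(v_{j})|$. Hence $E[\Psi(B_{g}^{*})]$ is continuous in
$\tau$. At $\tau=0$ the machine is one-sided, so the intermediate value
theorem gives every point of the interval. (Q.E.D.)

\subsection{Proof of Theorem \ref{thm:unbiased}}

Let $U=\sum_{j}U_{j}$ be the Hermite expansion, and put
$\delta=\Var[B_{g}^{*}]-\lambda$. Since $DU_{1}=E[DU]=E[m]=0$, we have
$U_{1}=0$. By eqs.\eqref{eq:chaos} and \eqref{eq:pde},
$2\lambda=\sum jE[U_{j}^{2}]$ and
$4\Var[B_{g}^{*}]=\sum j^{2}E[U_{j}^{2}]$. Therefore
\begin{equation}\label{eq:delta}
4\delta=\sum_{j\geq3}j(j-2)E[U_{j}^{2}]\geq0.
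\end{equation}

Assume (a). Then $U=U_{0}+U_{2}$, so that $A=D^{2}U$ is not random and
$U_{2}=I_{2}(A)/2$. Since $E[|m|^{2}]=2\lambda$, eq.\eqref{eq:A} becomes
$A=A^{2}$. Thus $A$ is an orthogonal projection, and its rank is
$\|A\|^{2}=E[|DU|^{2}]=2\lambda$. If $v_{1},\ldots,v_{2\lambda}$ is an
orthonormal basis of its range, then
\begin{equation}\label{eq:quadratic}
U=\frac12\sum_{i=1}^{2\lambda}\xi(v_{i})^{2}+\mbox{const}.
\end{equation}
Let $\sigma'$ be uniform on the unit sphere of this range. Then
$r^{2\lambda-1}dr\,\sigma'(de)$ is a multiple of Lebesgue measure, and a
gaussian integration shows that $\sigma'$ also gives
eq.\eqref{eq:quadratic}. Hence (c) follows from Lemma \ref{lem:unique}.

Under (c), eq.\eqref{eq:quadratic} holds and
$2B_{g}^{*}=\sum_{i}\xi(v_{i})^{2}$, which is (b). Clearly (b) implies
(a). (Q.E.D.)

\subsection{Proof of Theorem \ref{thm:gap}}

If $\varepsilon=0$, then Example 3 with $k=2\lambda$ shows that
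$\delta(\lambda)=0$. The asymptotic upper bound is Lemma
\ref{lem:radial}. It remains to bound $\delta=\Var[B_{g}^{*}]-\lambda$
from below for an arbitrary asymptotically unbiased machine. Put
\[
C=E[A],\qquad\tilde U=\sum_{j\geq3}U_{j},\qquad
\tilde A=A-C=D^{2}\tilde U.
\]
Then $U_{2}=I_{2}(C)/2$. Write $U_{4}=I_{4}(T)$, so that
$E[U_{4}^{2}]=24\|T\|^{2}$. Comparing the coefficients in
eqs.\eqref{eq:chaos} and \eqref{eq:delta}, we obtain
\begin{equation}\label{eq:small}
E[|D\tilde U|^{2}]\leq4\delta,\quad E[\|\tilde A\|^{2}]\leq8\delta,\quad
E[(L\tilde U)^{2}]\leq12\delta,\quad\|T\|^{2}\leq\frac{\delta}{48}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lambdaC}
2\lambda=\|C\|^{2}+E[|D\tilde U|^{2}],\qquad
|m|^{2}-2\lambda=I_{2}(C)-L\tilde U,
\end{equation}
and eq.\eqref{eq:A} can be rewritten as
\begin{equation}\label{eq:CC}
C-C^{2}=E[\tilde A^{2}]+E[(|m|^{2}-2\lambda)\tilde A].
\end{equation}
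Since $E[(|m|^{2}-2\lambda)^{2}]=4(\lambda+\delta)$, it follows that
\begin{equation}\label{eq:CCnorm}
\|C-C^{2}\|\leq8\delta+\sqrt{32\delta(\lambda+\delta)}.
\end{equation}

The operator $C$ is nonnegative and Hilbert--Schmidt. Let $k$ be the
number of its eigenvalues greater than $1/2$, and define $S=s(C)$ by
\[
s(c)=\frac{c}{1-c}\quad(0\leq c\leq1/2),\qquad
s(c)=-\frac{1+c}{c}\quad(c>1/2).
\]
The product $s(c)(c-c^{2})$ equals $c^{2}$ in the first case and
$c^{2}-1$ in the second. Hence
\begin{equation}\label{eq:count}
\tr(S(C-C^{2}))=\|C\|^{2}-k.
\end{equation}
We have $|s(c)|\leq3$ and $|s(c)|\leq2c+8|c-c^{2}|$. For $c>1/2$, the
latter follows from $|s(c)|-2c=(c-c^{2})(1+2c)/c^{2}$. By
eqs.\eqref{eq:lambdaC} and \eqref{eq:CCnorm},
\[
\|S\|\leq s_{*}\equiv\sqrt{8\lambda}+64\delta
+46\sqrt{\delta(\lambda+\delta)}.
\]
Substituting eqs.\eqref{eq:lambdaC} and \eqref{eq:CC} in
eq.\eqref{eq:count}, we get
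\begin{align*}
2\lambda-k={}&E[|D\tilde U|^{2}]+E[\tr(S\tilde A^{2})]
-E[L\tilde U\,\tr(S\tilde A)]\\
&+E[I_{2}(C)\tr(S\tilde A)].
\end{align*}
By eq.\eqref{eq:small}, the absolute values of the first three terms are
at most $4\delta$, $24\delta$, and $10s_{*}\delta$. In the last term,
only $U_{4}$ contributes, by orthogonality. As
$D^{2}U_{4}=12I_{2}(T)$, this term equals
$24\,T\cdot\mbox{sym}(S\otimes C)$, where sym denotes symmetrization in
the four indices. Since $S$ and $C$ commute, counting the 24
permutations gives
\begin{align*}
\|\mbox{sym}(S\otimes C)\|^{2}
&=\frac16\Bigl(\|S\|^{2}\|C\|^{2}+(\tr SC)^{2}+4\tr(S^{2}C^{2})\Bigr)\\
&\leq\frac{2\lambda}{3}(s_{*}^{2}+18).
\end{align*}
With the bound for $\|T\|$, we arrive at
\begin{equation}\label{eq:gap}
\varepsilon\leq|2\lambda-k|\leq(28+10s_{*})\delta
+\sqrt{8\lambda\delta(s_{*}^{2}+18)}.
\end{equation}

The right hand side depends only on $\lambda$ and $\delta$, and it tends
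to zero with $\delta$. Hence $\varepsilon>0$ implies
$\delta(\lambda)>0$. Now let $\lambda\geq1$. If $\delta>\lambda^{-2}$,
the required lower bound is trivial. Otherwise
$s_{*}=\sqrt{8\lambda}+O(\lambda^{-1/2})$, and eq.\eqref{eq:gap} gives
$\varepsilon\leq(8\lambda+O(1))\sqrt{\delta}$ with an absolute constant.
(Q.E.D.)

\subsection{Proof of Theorem \ref{thm:cov}}

Since $|m|^{2}-2\lambda=2(B_{g}^{*}-E[B_{g}^{*}])$, the first claim is
eq.\eqref{eq:G}. By Jensen's inequality, $0\leq B_{g}^{*}\leq G_{g}^{*}$.
Therefore
\[
E[(B_{g}^{*})^{2}]\leq E[B_{g}^{*}G_{g}^{*}]
=\Bigl(\lambda+\frac12\Bigr)(\lambda+\nu),
\]
and subtraction of $\lambda^{2}$ gives the second claim. (Q.E.D.)

\section{Discussion}

Firstly, we describe the origin of the methods. The equation
$LU=2\lambda-|DU|^{2}$ is a differential form of the partial integration
identity in \cite[Lemma 8]{W10a}. The use of isoperimetry on the level
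sets of a solution goes back to Talenti \cite{Talenti}, and gaussian
versions are found in \cite{BBMP,CMP}. Those works bound a solution and
its gradient from above. Here the total $E[|DU|^{2}]=2\lambda$ is fixed,
so an upper bound on each sublevel set becomes a lower bound for the
dispersion. Eq.\eqref{eq:var} is an instance of the second order formula
of Stein \cite{Stein,BZ}. Example 2 with $\tau=1$ is an analogue of
Derrida's random energy model \cite{Derrida} at its critical temperature.

Secondly, Theorem \ref{thm:unbiased} cannot be strengthened to the convex
order. Take Example 3 with $k>2\lambda$. In the notation of Section
\ref{sec:radial}, eq.\eqref{eq:ybound} gives
$B_{g}^{*}=z(1+y)^{2}\geq(2\lambda/k)^{2}z$, where $2z$ has the law
$\chi^{2}_{k}$. Hence $E[(c-B_{g}^{*})_{+}]=O(c^{k/2+1})$ as $c\to0$.
For $\chi^{2}_{2\lambda}/2$ the same expectation has the larger order
$c^{\lambda+1}$.

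Thirdly, it was suggested in \cite{W10a} that the four errors obey no
further relation which would determine their means. Theorem
\ref{thm:cov} does not conflict with this. It shows that a further
universal relation appears when second moments are admitted, so that
$\nu$ can be read from $\lambda$ and the covariance of the two
generalization errors.

Lastly, the theorems concern the limit $n\to\infty$ for a realizable
true distribution and $\beta=1$. At other temperatures, the equation for
$U$ contains an additional multiple of $\tr A$, and eq.\eqref{eq:JF} no
longer closes the comparison. We do not know an analogue of Theorem
\ref{thm:iso} in that case. Also, Theorem \ref{thm:range} determines the
range of each convex moment separately. A description of all possible
laws of $B_{g}^{*}$ remains open.

\section{Conclusion}

The learning coefficient determines a sharp lower bound, in the convex
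order, for the limit law of the Bayes generalization error, and the
one-sided machines are exactly the extremal ones. Among asymptotically
unbiased machines, the variance is at least $\lambda$, and it stays a
definite amount above $\lambda$ unless $2\lambda$ is an integer.

\section{Appendix}

\subsection{Notation in Proposition \ref{prop:W}}\label{sec:dictionary}

In \cite[Section 4]{W10a}, resolution of singularities gives finitely
many cubes on which $K=u^{2k}$ and $f(x,w)=a(x,u)u^{k}$. The map
$u\mapsto a(\cdot,u)\in\HH$ is continuous, and $|a(\cdot,u)|^{2}=2$
where $K=0$. The limit {\it a posteriori} distribution is proportional to
\[
t^{\lambda-1}\exp(-t+\sqrt t\,\xi_{0}(u))\,dt\,du^{*}.
\]
Here $du^{*}$ is a finite measure on the compact set $\{K=0\}$, and
$\xi_{0}$ is a continuous centered gaussian process with covariance
$E_{X}[a(X,u)a(X,u')]$.

Put $e(u)=-a(\cdot,u)/\sqrt2$ and $r=\sqrt{2t}$, and let $\sigma$ be the
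normalized image of $du^{*}$ under $e$. Almost surely,
$\xi_{0}(u)=\xi_{0}(u')$ on a countable dense subset of
$\{e(u)=e(u')\}$, and hence on all of it. By compactness,
$\xi_{0}/\sqrt2$ descends to a continuous version of $\xi$ on $\TT$.

The weak convergence in (1) is Lemma 7 of \cite{W10a} with $p=0$ and
$\xi=0$. Statement (2) is Theorem 1 of that paper with the functionals
defined in its Section 4.4. The convergence is joint because the proof
approximates all errors by continuous functionals of the same empirical
process. Statement (3) is its Lemma 3 and Corollaries 2 and 3.

\subsection{Proof of Lemma \ref{lem:Y}}

The ratio $M_{j}=Y^{(j)}/Y$ is the $j$th moment of the density
proportional to $r^{2\lambda-1}e^{xr-r^{2}/2}$. Integrating the
derivative of $r^{2\lambda+j}e^{xr-r^{2}/2}$ over $(0,\infty)$, we get
\begin{equation}\label{eq:rec}
M_{j+2}=xM_{j+1}+(2\lambda+j)M_{j}.
\end{equation}
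The case $j=0$ is the differential equation. The function $Y$ increases,
tends to zero at $-\infty$, and grows faster than any exponential at
$+\infty$. The derivative $\rho'$ is a variance, hence positive. It
follows that $\rho(+\infty)=\infty$. For $x<0$, the inequality
$x\rho+2\lambda=M_{2}>0$ gives $\rho<2\lambda/|x|$. This proves (1).

By H\"older's inequality and eq.\eqref{eq:rec}, the number
$v=M_{j+2}^{1/(j+2)}$ satisfies $v^{2}\leq|x|v+2\lambda+j$. Thus
$v\leq|x|+\sqrt{2\lambda+j}$. Together with $M_{1}\leq M_{2}^{1/2}$ and
an integration of $\rho$, this proves (2).

Since $\rho'+\rho^{2}=x\rho+2\lambda$, we have
$(\rho\gamma)'=(2\lambda-\rho^{2})\gamma$, which gives (3). (Q.E.D.)

\subsection{Proof of Lemma \ref{lem:calculus}}\label{sec:approx}

Firstly, suppose that $\sigma$ has finite support. We identify its span
with $\R^{k}$, so that $\xi(e)=x\cdot e$ for a standard normal vector
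$x$. Differentiation gives $\nabla U=m$, $\nabla^{2}U=A$, and
$\Delta Z=2G_{g}^{*}Z$. All derivatives of $U$ and $G_{g}^{*}$ are
polynomials in moments of $\theta$, so they have polynomial growth by
Lemma \ref{lem:Y} (2). Since $|e|=1$, Lemma \ref{lem:Y} (1) gives
$LZ=2\lambda Z$, and hence
\[
LU=2\lambda-|\nabla U|^{2}.
\]
We differentiate this twice, using
$\partial_{i}L=L\partial_{i}-\partial_{i}$, and obtain
\[
LA+2(m\cdot\nabla)A=2A-2A^{2}.
\]
The same rule gives $L\Delta Z=(2\lambda+2)\Delta Z$, that is,
\[
LG_{g}^{*}+2m\cdot\nabla G_{g}^{*}=2G_{g}^{*}.
\]
For $\psi=G_{g}^{*}$ or an entry of $A$, we have $E[L\psi]=0$, and
eq.\eqref{eq:ibp} gives
$E[m\cdot\nabla\psi]=E[(|m|^{2}-2\lambda)\psi]$. Taking expectations in
the last two displays proves eqs.\eqref{eq:A} and \eqref{eq:G}.

Secondly, let $\sigma$ be general. Let $\sigma^{(i)}$ be the image of
$\sigma$ under a measurable map from $\TT$ to a finite subset of $\TT$
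which moves each point by at most $1/i$. Almost surely, the functions
\[
Y(\xi(e)),\qquad Y'(\xi(e))\,e,\qquad Y''(\xi(e)),\qquad
Y''(\xi(e))\,e\otimes e
\]
are uniformly continuous on $\TT$. Therefore the quantities $U$, $m$,
$A$, and $G_{g}^{*}$ formed from $\sigma^{(i)}$ converge almost surely
to those formed from $\sigma$, where $A$ converges in the
Hilbert--Schmidt norm. By Lemma \ref{lem:Y} (2), their norms are bounded
by a fixed polynomial in $\sup_{\TT}|\xi|$. This supremum has all moments
by Fernique's theorem. Hence the convergence holds in $L^{p}$ for every
$p<\infty$. Eq.\eqref{eq:pde} passes to the limit by closedness, and so
do eqs.\eqref{eq:A} and \eqref{eq:G}. (Q.E.D.)

\subsection{Proof of Lemma \ref{lem:iso}}

Fix $e_{0}\in\TT$ and write $\xi(e)=\xi'(e)+(e\cdot e_{0})\,g$, where
$g=\xi(e_{0})$ is independent of $\xi'$. For fixed $\xi'$, the second
derivative of $U$ in $g$ is the variance of $\theta\cdot e_{0}$ under
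$\langle\cdot\rangle$. It is positive, because
$\sigma(e\cdot e_{0}\neq0)>0$ and $r$ is not constant given $e$. A
strictly convex function takes each value at most twice. Hence $U$ has
no atoms, and $P$ is continuous.

If $\sigma$ has finite support, the coarea formula expresses
$E[|\nabla U|;t_{0}<U\leq t_{1}]$ as the integral over
$t\in(t_{0},t_{1})$ of the gaussian perimeter of $\{U\leq t\}$. The
inequality then follows from the isoperimetric theorem. In general, we
use the approximation of Section \ref{sec:approx}. Since $U$ has no
atoms, the indicators of $\{t_{0}<U\leq t_{1}\}$ converge almost surely
and the distribution functions converge at every point. Dominated
convergence applies to both sides. (Q.E.D.)

\subsection{Proof of Lemma \ref{lem:unique}}

Let $\HH'$ be the subspace in the statement. As $U$ is a smooth function
of the restriction of $\xi$ to $\HH'$, eq.\eqref{eq:pde} gives
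$m\cdot v=0$ and $Av=0$ for every $v$ orthogonal to $\HH'$. Thus
$\langle(\theta\cdot v)^{2}\rangle=0$, and $\sigma$ is supported in
$\HH'$. For $x\in\HH'$, the continuous function
$\int Y(x\cdot e)\sigma(de)$ is the Laplace transform of the measure
$r^{2\lambda-1}\exp(-r^{2}/2)\,dr\,\sigma(de)$. By assumption, it is a
constant multiple of the corresponding function for $\sigma'$.
Uniqueness of Laplace transforms shows that $\sigma$ is a multiple of
$\sigma'$, and both have mass one. (Q.E.D.)

\subsection{Proof of Lemma \ref{lem:rays}}

With independent standard normal variables $g_{j}=\xi(v_{j})$, we have
\[
2B_{g}^{*}=\frac{\sum_{j=1}^{l}Y'(g_{j})^{2}}
{\bigl(\sum_{j=1}^{l}Y(g_{j})\bigr)^{2}}.
\]
The functions $Y$ and $Y'$ are bounded on $x\leq1$. For $x\geq1$,
completing the square gives $Y(x)\asymp x^{2\lambda-1}e^{x^{2}/2}$ and
$Y'(x)\asymp x^{2\lambda}e^{x^{2}/2}$, where $\asymp$ means equality up
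to bounded positive factors. Put $a=\sqrt{2\log l}$. Then
$\Pr(\max_{j}g_{j}>a)\leq l\gamma(a)/a\to0$, so we may omit the terms
with $g_{j}>a$. Integration gives
\begin{gather*}
E[Y(g);g\leq a]\asymp a^{2\lambda},\qquad
E[Y(g)^{2};g\leq a]=O(l\,a^{4\lambda-3}),\\
E[Y'(g)^{2};g\leq a]=O(l\,a^{4\lambda-1}).
\end{gather*}
The truncated sum of the $Y(g_{j})$ has mean of order $l\,a^{2\lambda}$
and variance $O(l^{2}a^{4\lambda-3})$. By Chebyshev's inequality, it
exceeds half its mean with probability tending to one. The truncated
numerator has mean $O(l^{2}a^{4\lambda-1})$. Hence
$B_{g}^{*}=O_{p}(1/a)$. (Q.E.D.)

\subsection{Proof of Lemma \ref{lem:radial}}\label{sec:radial}

Write $\xi(e)=x\cdot e$ with $x\in\R^{k}$, and put
\[
z=|x|^{2}/2,\qquad b=k/2,\qquad a=\lambda-b.
\]
The variable $z$ has the gamma law of shape $b$. By rotation invariance,
$Z$ is an entire power series in $z$ with positive coefficients. Thus
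$U$ is a smooth function of $z\geq0$ with $U'>0$, where primes now
denote derivatives in $z$. We have $m=U'x$ and
\[
|m|^{2}=2zU'^{2},\qquad\|A\|^{2}=2bU'^{2}+4zU'U''+4z^{2}U''^{2}.
\]
Partial integration for the gamma law gives
$E[2zU'U'']=E[(z-b)U'^{2}]$. Put $y=U'-1$. By eq.\eqref{eq:var},
\begin{equation}\label{eq:radialdelta}
\Var[B_{g}^{*}]-\lambda=\frac14E[\|A\|^{2}-|m|^{2}]=E[z^{2}y'^{2}].
\end{equation}
Eq.\eqref{eq:pde} reads $zU''+(b-z)U'+zU'^{2}=\lambda$. In terms of $y$,
this equation and its first two derivatives are
\begin{align}
zy'+(b+z+zy)\,y&=a,\label{eq:y0}\\
zy''+(1+b+z+2zy)\,y'&=-y-y^{2},\label{eq:y1}\\
zy'''+(2+b+z+2zy)\,y''&=-2(1+2y)y'-2zy'^{2}.\label{eq:y2}
\end{align}

We use an elementary maximum principle. If $\omega$ is of class $C^{1}$
on $[0,\infty)$ and $z\omega'+p_{1}\omega=p_{2}$ with $p_{1}>0$, then
$\sup|\omega|\leq\sup|p_{2}/p_{1}|$. Indeed, $z\omega'\geq0$ at a maximum
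point of $\omega$ on any interval $[0,z_{1}]$, and the same argument
applies to $-\omega$.

Since $1+y>0$, eq.\eqref{eq:y0} gives, for any $k$ and $\lambda$,
\begin{equation}\label{eq:ybound}
|y|\leq|a|/b.
\end{equation}
Under the assumptions of the lemma, $b\geq1$ and $|a|\leq1/4$. Hence
$|y|\leq1/4$, and the coefficients in parentheses on the left of
eqs.\eqref{eq:y1} and \eqref{eq:y2} are at least $b+z/2$. The maximum
principle then gives, in turn,
\[
|y'|\leq2|a|/b^{2},\qquad|y''|\leq10|a|/b^{3}.
\]
We now solve eq.\eqref{eq:y0} for $(b+z)y$ and eq.\eqref{eq:y1} for
$(b+z)y'$. With absolute implied constants,
\begin{align*}
|y|&\leq\frac{|a|}{b+z}+|y'|+y^{2}
\leq\frac{|a|}{b+z}+O\Bigl(\frac{|a|}{b^{2}}\Bigr),\\
|y'|&\leq\frac{|y|}{b+z}+\frac{y^{2}+|y'|}{b}+2|yy'|+|y''|
\leq\frac{|a|}{(b+z)^{2}}+O\Bigl(\frac{|a|}{b^{3}}\Bigr).
\end{align*}
Since $z/(b+z)^{2}\leq1/(4b)$ and $E[z^{2}]=b(b+1)$,
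\[
E[z^{2}y'^{2}]^{1/2}\leq\frac{|a|}{4b}+O\Bigl(\frac{|a|}{b^{2}}\Bigr)
=\frac{|2\lambda-k|}{8\lambda}\Bigl(1+O\Bigl(\frac1\lambda\Bigr)\Bigr).
\]
The lemma follows from eq.\eqref{eq:radialdelta}. (Q.E.D.)

\begin{thebibliography}{99}

\bibitem{BZ} P.~C.~Bellec and C.-H.~Zhang, ``Second-order Stein: SURE
for SURE and other applications in high-dimensional inference,'' Annals
of Statistics, Vol.49, pp.1864--1903, 2021.

\bibitem{BBMP} M.~F.~Betta, F.~Brock, A.~Mercaldo, and M.~R.~Posteraro,
``A comparison result related to Gauss measure,'' Comptes Rendus
Math\'ematique, Vol.334, pp.451--456, 2002.

\bibitem{Borell} C.~Borell, ``The Brunn--Minkowski inequality in Gauss
space,'' Inventiones Mathematicae, Vol.30, pp.207--216, 1975.

\bibitem{BL} H.~J.~Brascamp and E.~H.~Lieb, ``On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
inequalities for log concave functions, and with an application to the
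diffusion equation,'' Journal of Functional Analysis, Vol.22,
pp.366--389, 1976.

\bibitem{CMP} A.~Cianchi, V.~Musil, and L.~Pick, ``Optimal Sobolev
embeddings for the Ornstein--Uhlenbeck operator,'' arXiv:2209.14193.

\bibitem{Derrida} B.~Derrida, ``Random-energy model: an exactly solvable
model of disordered systems,'' Physical Review B, Vol.24, pp.2613--2626,
1981.

\bibitem{Kariya} N.~Kariya, ``Resolving structure in singular Bayesian
learning: sample insertion, thermodynamic geometry, and higher-order
response,'' arXiv:2612.41807.

\bibitem{NM} F.~Nakamura and S.~Matsugu, ``Measuring the influence of
additional data: asymptotics of posterior loss covariance and variance
in singular models,'' arXiv:2612.32978.

\bibitem{Nualart} D.~Nualart, The Malliavin Calculus and Related Topics,
second edition, Springer, 2006.

\bibitem{Plummer} S.~Plummer, ``Thermodynamic response functions in
singular Bayesian models,'' arXiv:2603.05480.

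\bibitem{Stein} C.~Stein, ``Estimation of the mean of a multivariate
normal distribution,'' Annals of Statistics, Vol.9, pp.1135--1151, 1981.

\bibitem{ST} V.~N.~Sudakov and B.~S.~Tsirelson, ``Extremal properties of
half-spaces for spherically invariant measures,'' Journal of Soviet
Mathematics, Vol.9, pp.9--18, 1978.

\bibitem{Talenti} G.~Talenti, ``Elliptic equations and rearrangements,''
Annali della Scuola Normale Superiore di Pisa, Series 4, Vol.3,
pp.697--718, 1976.

\bibitem{W01} S.~Watanabe, ``Algebraic analysis for nonidentifiable
learning machines,'' Neural Computation, Vol.13, pp.899--933, 2001.

\bibitem{W09} S.~Watanabe, Algebraic Geometry and Statistical Learning
Theory, Cambridge University Press, 2009.

\bibitem{W10a} S.~Watanabe, ``Equations of states in singular
statistical estimation,'' Neural Networks, Vol.23, pp.20--34, 2010.
Numbering follows arXiv:0712.0653.

\bibitem{W10b} S.~Watanabe, ``Asymptotic equivalence of Bayes cross
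validation and widely applicable information criterion in singular
learning theory,'' Journal of Machine Learning Research, Vol.11,
pp.3571--3594, 2010.

\bibitem{YW} K.~Yamada and S.~Watanabe, ``Statistical learning theory of
quasi-regular cases,'' arXiv:1111.1832.

\end{thebibliography}

\end{document}
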